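# Merge or Drop: What an Undersized Pool Learns from Sparse Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a chemical mixture and the activation vector of a neural network can both be modeled as a sum of a few components out of a large number $N$. A pool of $n<N$ learned profiles has to drop some components or merge them. Chang and Chen (2025) left open which it does. This paper answers the question for orthonormal profiles and for random profiles in dimension $d$ as low as order $\log N$, where $n$ can be far larger than $d$.

The basic result is an Eckart–Young theorem that survives superposition: no sparse code over $n$ slots does appreciably better than rank-$n$ principal component analysis of the *unobserved* concentrations. Suppose next that no small group of components dominates and that pairs rarely co-occur. Then every near-minimizer of the usage-penalized loss drops. Almost every slot is one of the most frequent true components and is selected when that component is present. Nothing is assumed about the learned pool.

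For frequencies proportional to $i^{-\alpha}$, this behavior ends exactly at Zipf's law, $\alpha=1$. Beyond it the optimal pool merges independently drawn components and recovers only $o(n)$ true ones, and we find the order of the cut-off for every $\alpha$. Replacing the penalty by a spark constraint restores $n-o(n)$ true profiles, where the best earlier guarantee was of order $n^{1-1/\alpha}$.

## 1 Introduction

A spectrum of a tissue contains a few compounds out of thousands that could have been there. An activation vector of a language model is thought to contain a few features out of millions. In both cases the analyst fits a pool of candidate profiles and explains each sample by a few of them. Chemists call the task multivariate curve resolution. In interpretability the fitted model is a sparse autoencoder (Bricken et al., 2023). The size of the pool is set by a budget, and nothing guarantees that the budget is enough.

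Identifiability theory mostly assumes that it is. In their generative model of unmixing, Chang and Chen (2025) charge a penalty $\lambda$ for each selected slot, and show that minimal usage identifies the true process when the pool can hold it. Averaged over samples, their criterion is

$$
\mathcal L_\lambda=\mathbb E\|x-bU\|^2+\lambda\,\mathbb E|A|, \tag{1}
$$

where $U$ is the pool, $b$ is the code of the sample $x$, and $A$ is the support of $b$. They close by asking what is returned when the pool is too small, and they note that sparse autoencoders face the same question.

Three things make the question hard. First, a pool with more slots than dimensions can span the whole space, so ordinary rank arguments say nothing. Second, the learned pool can be arbitrarily ill-conditioned, and its slots might store many components through cancellation. Third, the penalty rewards merging, because a slot that represents a pair saves $\lambda$ whenever the pair occurs. We show that the first two effects give the pool essentially nothing, and we locate the point at which the third takes over. There are four contributions.

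- **The error of the best pool.** For random profiles and any law of the concentrations, the reconstruction error is at least the sum of the latent second-moment eigenvalues beyond the $n$-th, up to a vanishing term. The dimension required is of optimal order. For every sparse law, codes of bounded sparsity attain the bound to any fixed accuracy (Theorem 1).
- **A dropping theorem.** When frequencies are spread out and pairs are rare, every near-minimizer of (1) consists, up to a small fraction of its slots, of the most frequent true components. This holds under noise and for arbitrary pools and encoders (Theorem 2).
- **A transition at Zipf's law.** For power-law frequencies, the optimal pool recovers $n-o(n)$ components when $\alpha<1$, at most $(1-c)n$ when $\alpha=1$, and $o(n)$ when $\alpha>1$. A second transition occurs at $\alpha=(k+1)/(k-1)$, where $k$ is the sparsity (Theorem 3).
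- **A criterion that keeps dropping.** Squared error over pools with a spark margin returns $n-o(n)$ of the first $n$ profiles for $\alpha\ge1$ as well (Theorem 4).

## 2 Related Work

**What is known when the pool is too small?** Classical uniqueness theorems concern pools at least as large as the truth (Aharon et al., 2006; Garfinkle and Hillar, 2019). The closest result for smaller pools is the recovery principle of Peng, Kleinberg and Garg (2026). For squared error and learned pools with a spark margin, they recover every component whose frequency exceeds a constant times the total frequency beyond rank $n$. For a power law with $\alpha>1$, these are the first $\Omega(n^{1-1/\alpha})$ components. They observe more in simulations and ask for a stronger principle.

Theorems 2 and 4 reach $n-o(n)$, the most that $n$ slots allow, and Theorem 2 needs no margin. Their theorem remains broader in other respects. It allows stronger correlations and constant-factor suboptimality, and it has no exceptional components in its range.

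Merging has been explained in small models and through local optimality conditions (Till, 2024; Chanin et al., 2024, 2025; Dorrell, 2026). Michaud, Gorton and McGrath (2025), following Brill (2024), derive scaling laws by *assuming* that each slot serves one feature. Theorem 2 proves this assumption in one regime, and Theorem 3 refutes it in another. The last exponent in Theorem 3 agrees with their allocation formula if each support is treated as a feature manifold.

**Rank bounds, and the tools used here.** Parameter counting limits exact sparse representation of generic points (Sitharam et al., 2014). Random projection to logarithmic dimension preserves the cost of $k$-means (Makarychev et al., 2019), and Dexter et al. (2023) study sketches for dictionary learning. We know of no earlier approximate rank bound for sparse codes in logarithmic dimension.

Several proof ideas are borrowed. We use the sign-pattern bound of Warren (1968), the subsampling argument of Katz and Trevisan (2000) for locally decodable codes, and column selection by volume (Deshpande et al., 2006). Theorem 3 uses swaps in the manner of Arya et al. (2004) and elementary quantization estimates (Graf and Luschgy, 2000). Pinning a profile by intersecting spans appears in Garfinkle and Hillar (2019) and in Chang and Chen (2025). Step 3 of Appendix E is the shrinking-ball argument of Peng et al. (2026).

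## 3 The Undersized-Pool Model

Vectors are rows. The true profiles are unit vectors $s_1,\dots,s_N\in\mathbb R^d$, the rows of $S$. A sample is

$$
x=zS+\varepsilon,\qquad z\in[0,1]^N,\qquad J=\operatorname{supp}z,\qquad |J|\le k .
$$

The noise $\varepsilon$ is zero except in Theorem 2. The *frequencies* $p_i=\Pr(i\in J)$ are positive and sorted so that $p_1\ge\dots\ge p_N$. The latent second moment is $\Sigma=\mathbb E\,z^\top z$. We write $\operatorname{tail}_n(\Sigma)$ for the sum of all but its $n$ largest eigenvalues. From Theorem 2 on, the nonzero concentrations are, given $J$, independent draws from one law on $[c_{\min},1]$ with second moment $m_2$.

A *solution* of width $n<N$ consists of a pool $U\in\mathbb R^{n\times d}$ and a code $b\in\mathbb R^n$. The rows $u_a$ of the pool are unit vectors, called *slots*. The code is any measurable function of $(z,\varepsilon)$ whose support $A$ has size at most a cap $K$. The cap is $k$ except in Theorem 1. This covers exact sparse coding and every trained encoder that respects the cap. The *truncation* is the solution that keeps $s_1,\dots,s_n$ with their true concentrations and drops the rest.

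**Definition 1 (Rank condition).** The profiles satisfy the *rank condition* of order $K$ with defect $\delta\le1/2$ if the following hold.

- **(R1)** $\big|\|vS\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for every $K$-sparse $v$.
- **(R2)** For all $M$ and $n$, all $Z\in\mathbb R^{M\times N}$ and $B\in\mathbb R^{M\times n}$ with $K$-sparse rows, and all $U\in\mathbb R^{n\times d}$,
$$\|ZS-BU\|_F\ \ge\ \sqrt{\operatorname{tail}_n(Z^\top Z)}-\delta\sqrt M\,\|Z\|_{\rm op}.$$

Condition (R1) is restricted isometry. Condition (R2) says that $n$ sparsely used slots are worth only $n$ latent dimensions. Orthonormal profiles satisfy both with $\delta=0$, by the Eckart–Young theorem.

A spark margin alone does not have this effect. Take a graph with $n$ vertices, $N\gg n$ edges and no cycle of length at most $2k$. Give the edge $\{a,a'\}$ the profile $(e_a+e_{a'})/\sqrt2$. Any $2k$ profiles are independent, with a margin depending only on $k$. Yet the $n$ vertices reconstruct every sample exactly with cap $2k$.

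**Proposition 1 (Random profiles satisfy the rank condition).** *Let the profiles be independent and uniform on the sphere. If $d\ge CK\delta^{-2}\log(N/\delta)$, the rank condition of order $K$ and defect $\delta$ holds with probability at least $1-1/N$.*

*Proof sketch.* Eliminate $U$ by projecting onto the column space of $B$. These projections depend algebraically on at most $KM$ parameters, so they have a small net however ill-conditioned $B$ is. Gaussian concentration over the $d$ coordinates is strong enough for a union bound over the net. The full proof is in Appendix A. ∎

**Definition 2 (What a slot represents).** Slot $a$

- *$\eta$-matches* component $i$ if $\min_\pm\|u_a\pm s_i\|\le\eta$;
- *$\eta$-recovers* $i$ if, in addition, the events $\{a\in A\}$ and $\{i\in J\}$ differ on a set of probability at most $\eta p_i$;
- is *dedicated* to $i$ if $\Pr(a\in A)>0$ and $\Pr(i\in J\mid a\in A)\ge1/2$;
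- is *merged* if it lies within $\eta_0=c_{\min}/(10\sqrt k)$ of the direction of a noiseless sample with $|J|\ge2$.

For $\eta\le1/2$, a slot that $\eta$-recovers a component is dedicated to it. Under (R1) of order $2k$, a merged slot $\eta_0$-matches no component.

## 4 What an Undersized Pool Returns: The Theory

The four theorems are stated informally here. Appendices B–E give their formal statements and proofs.

### 4.1 The Error of the Best Pool

**Theorem 1 (Eckart–Young in superposition; informal).** *Let the profiles be random and $\lambda=0$.*

*(a) Whatever the law of $z$, every solution with cap $K$ has error at least*
$$\operatorname{tail}_n(\Sigma)-O\big(k\,(K\log(nd)/d)^{1/4}\big).$$

*(b) The error $\operatorname{tail}_n(\Sigma)+\eta$ is attained with a cap depending only on $k$ and $\eta$.*

The matrix $\Sigma$ is $N\times N$, so the bound is informative for $n\gg d$, although the observed data have rank at most $d$. Arbitrary correlations are allowed.

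The requirement $d\gg K\log n$ is necessary. Let $d^2\le n\le e^d$. Split the coordinates into blocks of size about $\frac14\log n$, and put a $\frac12$-net of each block's unit sphere in the pool. Each greedy step removes a fraction $c\log n/d$ of the residual energy. The error is therefore at most $e^{-cK\log n/d}\,\mathbb E\|x\|^2$, whatever the data.

### 4.2 When the Pool Drops

Theorem 1 determines the error but not the slots. Identifying the slots requires the usage penalty.

**Theorem 2 (Dropping; informal).** *Assume the rank condition with small defect, small noise, non-constant concentrations, and $0<\lambda<c_{\min}^2$. Suppose that $p_i=O((n/i)^\alpha p_n)$ for $i\le n$ and some $\alpha<1$, and that $\Pr(i,j\in J)\ll\max(p_i,p_j)$ for $i\ne j$. Then the truncation is asymptotically optimal. In every near-optimal solution, $n-o(n)$ slots recover distinct components, and these are the most frequent ones up to near-ties.*

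The supports are restricted only through single frequencies and pair frequencies. No gap between frequencies is needed. If all components are equally frequent, the optimum keeps some $n-o(n)$ of them intact and does not spread its slots over all $N$.

### 4.3 When the Pool Merges

In the *power-law process*, a number $m$ is drawn uniformly from $\{1,\dots,k\}$, where $k\ge2$. The support is the set of values of $m$ independent draws from $\pi_i\propto i^{-\alpha}$ on $[N]$. Concentrations are uniform on $[c_{\min},1]$. Put $\alpha_k=(k+1)/(k-1)$.

**Theorem 3 (The Zipf transition; informal).** *For any fixed $0<\lambda<c_{\min}^2$, optimal solutions for the power-law process behave as follows.*

| Exponent | Cut-off for true components | Merged slots |
|---|---|---|
| $0\le\alpha<1$ | $n-o(n)$ | $o(n)$ |
| $\alpha=1$, most widths | between $cn$ and $(1-c)n$ | at least $cn$ |
| $1<\alpha<\alpha_k$ | order $n/\log^{k-1}n$ | at least $cn$ |
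| $\alpha=\alpha_k$ | order $n/\log^{k}n$ | at least $cn$ |
| $\alpha>\alpha_k$ | order $n^{\alpha_k/\alpha}$ | at least $cn$ |

*For $\alpha\ge1$, the lower bound on the cut-off counts matched components and the upper bound counts recovered ones.*

The transition comes from a count. A slot spent on component $i$ earns about $\pi_i$, and a slot spent on the pair $\{i,j\}$ earns about $\lambda\pi_i\pi_j$. Below Zipf's law, only $o(n)$ pairs can compete with the $n$-th component. Above it, about $n\log n$ pairs can. Merging therefore needs neither hierarchy nor correlation, and it persists for every fixed positive penalty in the stated range.

### 4.4 A Criterion That Keeps Dropping

A pool has *margin* $\gamma$ if $\|vU\|\ge\gamma\|v\|$ for every $2k$-sparse $v$.

**Theorem 4 (Sharp recovery under a margin; informal).** *Minimize squared error over pools with a fixed margin. Suppose that components near or beyond rank $n$ rarely co-occur. Suppose also that frequent components appear in varied supports made of $k$ frequent components. Then all but $o(n)$ of the components with frequency clearly above $p_n$ are matched. For the power-law process with $\alpha\ge1$, these are $n-o(n)$ of the first $n$ components.*

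## 5 Discussion

**What the rank condition established.** Sparsity allows a pool to have many more slots than the data have dimensions, but each slot still accounts for one latent dimension. The remaining question is whether a slot is better spent on a new component or on a frequent combination of old ones. For $\alpha<1$, additional width buys new components one for one. For $\alpha>1$, the usage penalty makes the recovered components a vanishing fraction of the pool. A hard cap together with a margin avoids that outcome on the same data.

**Scope and open questions.** The results describe global near-optima of the population loss. They do not show that a training algorithm reaches one. The profiles are nearly orthogonal, which excludes strongly overlapping spectra, and the polynomial exponents are not optimized. In Theorem 2 the permitted co-occurrence is polynomially small in $k$ for bounded codes and exponentially small for unrestricted codes. Whether the exponential dependence is necessary is open. For strongly correlated components, Theorem 1 gives the optimal error with an enlarged cap, but the optimal slots at cap $k$ remain undetermined.

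## Appendix A. Formal Statement and Proof of Proposition 1

Lemma 1 builds a net of the projections generated by sparse codes. The proposition then follows from a union bound.

**Notation.** Here and in Appendix B, $C$ and $c$ are absolute constants. $P_B$ is the orthogonal projection onto the column space of $B$. For a symmetric matrix, $\operatorname{top}_n=\operatorname{tr}-\operatorname{tail}_n$. By Ky Fan's maximum principle,

$$|\operatorname{top}_n(\Sigma)-\operatorname{top}_n(\Sigma')|\le\sqrt n\,\|\Sigma-\Sigma'\|_F. \tag{2}$$

We use Warren's theorem in the form given by Goldberg and Jerrum (1995). A list of $s$ real polynomials of degree at most $D$ in $t\le s$ variables takes at most $(8eDs/t)^t$ sign vectors in $\{-,0,+\}^s$.

**Lemma 1 (Sparse codes generate few subspaces).** *Let $0<\rho\le1/2$. Any set of projections $P_B$, where $B$ has $M$ rows and each row is $K$-sparse, contains a $\rho$-net in operator norm of size at most $\exp(CKM\log(M/\rho))$.*

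*Proof.* Deleting dependent columns, assume that $B$ has full column rank $r\le M$. There are at most $(M+1)^{KM+1}$ choices of $r$ and of the support pattern. Fix one with $r\ge1$. It leaves $t\le\min(KM,M^2)$ free entries.

Write $P_B=R(B)/q(B)$, where $q=\det(B^\top B)>0$ and $R=B\operatorname{adj}(B^\top B)B^\top$. Both have degree at most $2M$. Consider the polynomials $R_{jl}-gq$, where $j,l\le M$ and $g$ runs over a grid of mesh $\rho/M$ in $[-1,1]$. Two matrices with the same sign vector have projections within $\rho/M$ entrywise, hence within $\rho$ in operator norm. Keep one member of the set for each sign vector and apply Warren's theorem. ∎

**Proposition 1, restated.** *Let $0<\delta\le1/2$ and $d\ge CK\delta^{-2}\log(N/\delta)$. Independent uniform unit profiles satisfy (R1) and (R2) of order $K$ with probability at least $1-1/N$.*

*Proof. Step 1 (reductions).* If $M>N/\delta^2$, then (R2) is trivial, because $\|Z\|_F\le\sqrt N\|Z\|_{\rm op}$. So let $M\le N/\delta^2$. Write $S=\Delta G$, where $G$ has independent $\mathcal N(0,1/d)$ entries and the diagonal matrix $\Delta$ normalizes its rows. Put $\delta'=\delta/10$.

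*Step 2 (net).* Let $\mathcal Y_M$ be the set of matrices $(I-P_B)Z$, where $B$ and $Z$ have $M$ rows, all $K$-sparse, and $\|Z\|_{\rm op}\le1$. Combine Lemma 1 with a grid on the nonzero entries of $Z$. This gives a net inside $\mathcal Y_M$ with Frobenius radius $\delta'/(10\sqrt N)$ and size at most $\exp(CKM\log(N/\delta))$. For $M=1$, add the coordinate vectors to the net.

*Step 3 (concentration).* Fix $Y\in\mathcal Y_M$. The function $\|YG\|_F$ is $d^{-1/2}$-Lipschitz in the standardized entries of $G$. Its second moment is $\|Y\|_F^2$ and its variance is at most $1/d$. Hence it differs from $\|Y\|_F$ by more than $\delta'\sqrt M/2$ with probability at most $2e^{-cd\delta^2M}$.

A union bound over all the nets fails with probability at most $1/N$. Off this event, the rows of $G$ have norm at most $2$, so $\|G\|_{\rm op}\le2\sqrt N$. Passing from the nets to the full sets gives

$$\big|\|YG\|_F-\|Y\|_F\big|\le\delta'\sqrt M\qquad\text{for all }Y\in\mathcal Y_M. \tag{3}$$

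*Step 4 (conclusion).* Take $M=1$ and $B=0$ in (3). This gives $\|\Delta-I\|_{\rm op}\le2\delta'$ and, since $vS=(v\Delta)G$, it gives (R1). For (R2), note that $Z\Delta$ has $K$-sparse rows and that $\|Z\|_F\le\sqrt M\|Z\|_{\rm op}$. Therefore

$$\|ZS-BU\|_F\ge\|(I-P_B)Z\Delta G\|_F\ge\|(I-P_B)Z\|_F-4\delta'\sqrt M\|Z\|_{\rm op}.$$

The matrix $P_BZ$ has rank at most $n$, so the Eckart–Young theorem finishes the proof. ∎

## Appendix B. Formal Statement and Proof of Theorem 1

Part (a) tests the pool on a sample that is only moderately larger than the pool. Part (b) builds a sparse encoder for a nearly principal subspace.

**Theorem 1, restated.** *Let $d\ge2$ and $\varepsilon=0$. Let the profiles be independent and uniform on the sphere, and independent of $z$. Let $\Phi(S)$ be the infimum of $\mathcal L_0$ over solutions of width $n$ and cap $K$.*

*(a) For any law with $\|z\|^2\le k$, sparse or not,*
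$$\mathbb E_S\big(\operatorname{tail}_n(\Sigma)-\Phi(S)\big)_+\le Ck\,\big(K\log(nd)/d\big)^{1/4}.$$

*(b) For every $\eta>0$ there is $K_0(k,\eta)$ with the following property. If $z\in[0,1]^N$ is $k$-sparse and $K\ge K_0$, then $\mathbb E_S\Phi(S)\le\operatorname{tail}_n(\Sigma)+\eta$. Nonnegative codes suffice.*

*Proof of part (a).* Rescale so that $\|z\|\le1$. Put $\kappa=K\log(nd)/d$. The claim is trivial unless $\kappa\le1$. Let $L=\lceil\kappa^{-1/2}\rceil$ and $M=Ln$. We first use the Gaussian matrix $G$ of Appendix A in place of $S$.

*Step 1 (sampling).* Let the rows of $Z$ be $M$ independent copies of $z$. For any pool,
$$M\mathcal L_0\ge\mathbb E_Z\inf_Q\|QZG\|_F^2,$$
where $Q=I-P_B$ and $B$ ranges over the $M\times n$ matrices with $K$-sparse rows. By (2) and second-moment bounds,
$$\mathbb E\big|\operatorname{tail}_n(Z^\top Z/M)-\operatorname{tail}_n(\Sigma)\big|\le(1+\sqrt n)/\sqrt M\le2/\sqrt L.$$

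*Step 2 (one subspace).* Fix $Z$ and $Q$, and let $\nu_j=\sigma_{n+j}(Z)^2$. Since $Z-QZ$ has rank at most $n$, we have $\sigma_j(QZ)^2\ge\nu_j$. Thus $\|QZG\|_F^2$ stochastically dominates $\sum_j\nu_j\chi_j^2/d$, where the $\chi_j^2$ are independent with $d$ degrees of freedom. Also $\nu_j\le L$ and $\sum_j\nu_j=\operatorname{tail}_n(Z^\top Z)\le M$. The inequality $y-\frac12\log(1+2y)\le y^2$ for $y\ge0$ gives, for $s>0$,

$$\mathbb E_G\exp\Big(s\big(\operatorname{tail}_n(Z^\top Z)-\|QZG\|_F^2\big)\Big)\le e^{s^2LM/d}.$$

*Step 3 (all subspaces).* Take a $1/d$-net $\mathcal N$ from Lemma 1. By Step 2, the expected largest positive deficit over the net is at most
$$2\sqrt{(LM/d)\log(1+|\mathcal N|)}\le CM\sqrt{L\kappa}.$$
Leaving the net changes $\|QZG\|_F^2$ by at most $\|ZG\|_F^2/d$, which has mean at most $M/d$. With Step 1, this proves the claim for $\Phi(G)$.

*Step 4 (unit norms).* The rows of $G-S$ are independent and centered, with second moments at most $2/d$. So $D^2=\mathbb E_z\|z(G-S)\|^2$ has mean at most $2/d$. The triangle inequality gives $\sqrt{\Phi(S)}\ge\sqrt{\Phi(G)}-D$, hence $\Phi(S)\ge\Phi(G)-2D\sqrt{\Phi(G)}$. Since $\mathbb E\Phi(G)\le1$, the expected loss is $O(d^{-1/2})$. ∎

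*Proof of part (b).* Choose $\xi$ small, then $\theta$ and $\beta$ small, and then an integer $t$ large, all in terms of $k$ and $\eta$.

*Step 1 (sparsification).* Let $h=k/(\xi n)$ and $H=\{i:p_i>h\}$. Then $|H|\le\xi n$. Put $r=n-|H|$, and let $\Sigma'$ be the block of $\Sigma$ outside $H$. Its entries are nonnegative, its row sums are at most $kh$, and its total sum is at most $k^2$.

Obtain $\tilde\Sigma$ by setting the entries below $\theta h$ to zero. Then $\sqrt n\|\Sigma'-\tilde\Sigma\|_F\le\sqrt{\theta k^3/\xi}$. Each row of $\tilde\Sigma$ has at most $k/\theta$ nonzeros, and at most $n/\theta$ rows are nonzero. Let $I$ consist of these rows and $r$ further indices outside $H$, or all remaining indices if there are fewer. Then $r\le|I|\le2n/\theta$, and restricting $\tilde\Sigma$ to $I$ preserves $\operatorname{top}_r$.

*Step 2 (columns of large volume).* On $I$, let $\Theta=\mathrm{Id}+\beta\tilde\Sigma/(kh)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ in $[1-\beta,1+\beta]$. Let $F=\Theta^t$. By the Cauchy–Binet formula, some submatrix $F_R$ of $r$ columns satisfies
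$$\det(F_R^\top F_R)\ge2^{-|I|}\prod_{j\le r}\mu_j^{2t}.$$
Let the columns of $V$ be an orthonormal basis of its column space, and let $P=VV^\top$. The matrix $F^{-1}F_R$ has orthonormal columns, so $\det(V^\top F^{-2}V)=1/\det(F_R^\top F_R)$. Jensen's inequality, in an eigenbasis of $V^\top F^{-2}V$, gives $\log\det(V^\top F^{-2}V)\ge-2t\operatorname{tr}(P\log\Theta)$. Hence
$$\operatorname{tr}(P\log\Theta)\ge\sum_{j\le r}\log\mu_j-|I|/(2t).$$
Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
$$\operatorname{tr}(P\tilde\Sigma)\ge\operatorname{top}_r(\tilde\Sigma)-\frac{k^2}{\xi}\Big(\beta+\frac1{\theta\beta t}\Big).$$

*Step 3 (the solution).* The code $(z_H,z_IF_R)$ is nonnegative. It has $n$ coordinates and at most $k(1+k/\theta)^t$ nonzeros. The vector $\hat z=z_H+z_IP$ is a linear function of the code, so $\hat zS$ is its reconstruction over some pool. By Steps 1 and 2 and by (2),
$$\mathbb E\|z-\hat z\|^2\le\operatorname{tail}_r(\Sigma')+\eta/2.$$
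By interlacing, $\operatorname{tail}_r(\Sigma')\le\operatorname{tail}_r(\Sigma)\le\operatorname{tail}_n(\Sigma)+2\xi k$. Finally, $\mathbb E_S\|vS\|^2=\|v\|^2$ for every fixed $v$. ∎

## Appendix C. Formal Statement and Proof of Theorem 2

The proof has three layers. Layer I draws three consequences from the rank condition. Layer II shows that each reconstructed component costs one selection, and deduces the optimal value. Layer III reads off the slots from near-equality.

**Notation.** Put $p=p_n$ and $\Lambda=\sum_{i\le n}p_i$. For $T\subseteq[N]$, let $z_T$ be $z$ with the entries outside $T$ set to zero, let $x_T=z_TS$, and let $V_T=\operatorname{span}(s_i:i\in T)$. For a set $A$ of slots, $P_A$ is the projection onto their span. The noise is independent of $z$, centered, and satisfies $\mathbb Ee^{\langle v,\varepsilon\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Theorem 2, restated.** *For each $\alpha\in[0,1)$ there is a constant $C$ with the following property. Let $\gamma,\eta\in(0,1/2]$, and put*
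$$\tau=(\eta\gamma/k)^C,\qquad\delta=\tau^C,\qquad\theta=\tau^{Ck}.$$
*Assume:*

- **(A1)** *The concentration law has variance at least $\gamma$, and $\gamma\le\lambda\le c_{\min}^2-\gamma$.*
- **(A2)** *$p_i\le\gamma^{-1}(n/i)^\alpha p$ for $i\le n$.*
- **(A3)** *$\Pr(i,j\in J)\le\theta\max(p_i,p_j)$ for $i\ne j$.*
- **(A4)** *The rank condition holds with order $2k$ and defect $\delta$, and $C\sigma^2k\log(2n/p)\le\delta^2$.*

*Let $\mathcal L^{\rm tr}$ be the loss of the truncation. Then:*

*(a) Every solution has $\mathcal L_\lambda\ge\mathcal L^{\rm tr}-\eta np$.*

*(b) If $\mathcal L_\lambda\le\mathcal L^{\rm tr}+\tau np$, there is a set of at least $(1-\eta)n$ components that are $\eta$-recovered by distinct slots. Its members have $p_i\ge(1-\eta)p$. It contains all but $\eta n$ of the components with $p_i\ge(1+\eta)p$.*

*(c) For solutions with $\|b\|_1\le R$, where $R\ge k$, parts (a) and (b) hold with $\delta=\theta=(\tau/R)^C$.*

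The scale $np$ is the natural one. The truncation improves on the empty code by about $(m_2-\lambda)\Lambda$, which is of order $np$.

### Layer I: consequences of the rank condition (Lemmas 2–4)

All three lemmas assume the rank condition of order $2k$ with defect $\delta$.

**Lemma 2 (Population rank bound).** *Let $(z,b)$ be any random pair in which $z\in[0,1]^N$ is $k$-sparse and $b\in\mathbb R^n$ is $2k$-sparse. Suppose $\Pr(z_i\ne0)\le h$ for all $i$, and $\Pr(z_iz_j\ne0)\le\theta h$ for $i\ne j$. Put $\Omega=nh+\sum_i\Pr(z_i\ne0)$. Then, for every $U$,*

$$\mathbb E\|zS-bU\|^2\ge\min_{|I|\le n}\sum_{i\notin I}\mathbb Ez_i^2-\big(6k\delta^{1/3}+\sqrt{k\theta}\big)\Omega.$$

The law of $(z,b)$ may depend on $S$ and $U$. This is why Proposition 1 is needed in addition to Theorem 1.

*Proof.* Let $\mu=\sum_i\Pr(z_i\ne0)$ and $\Sigma=\mathbb Ez^\top z$. In Steps 1–3 we may assume $h\le1$ and $\delta>0$.

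*Step 1 (sampling).* Let $L=\delta^{-2/3}$ and $M=\lceil L/h\rceil$. Stack $M$ independent copies of $(z,b)$ as the rows of $Z$ and $B$. Since $\mathbb E\|z\|^4\le k\mu$, inequality (2) gives
$$\mathbb E\operatorname{tail}_n(Z^\top Z/M)\ge\operatorname{tail}_n(\Sigma)-\sqrt{k/L}\,\Omega.$$

*Step 2 (pruning).* Delete the rows in which $z=0$. Also delete every row that has a nonzero entry in a column of $Z$ with more than $1+L^2$ nonzeros. The other rows contribute at most $2L$ nonzeros to a given column on average. By Markov's inequality, the expected number of nonzero rows deleted is at most $2M\mu/L$. Each deletion lowers $\operatorname{tail}_n(Z^\top Z)$ by at most $k$.

The remaining matrix $Z'$ has $M'$ rows, with $\mathbb EM'\le M\mu$. It satisfies $\|Z'\|_F^2\le kM'$ and, by the Schur test, $\|Z'\|_{\rm op}^2\le2kL^2$.

*Step 3 (the rank condition).* Squaring (R2) for $Z'$ gives
$$\|ZS-BU\|_F^2\ge\operatorname{tail}_n(Z'^\top Z')-3k\delta LM'.$$
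Take expectations and divide by $M$. The result is at least $\operatorname{tail}_n(\Sigma)$ minus $(\sqrt{k/L}+2k/L+3k\delta L)\Omega$, and this error is at most $6k\delta^{1/3}\Omega$.

*Step 4 (the diagonal).* The off-diagonal part of $\Sigma$ has squared Frobenius norm at most $\theta hk\mu$. By (2), removing it changes the tail by at most $\sqrt{k\theta}\,\Omega$. ∎

Call component $i$ *$t$-visible* from a set $W$ of slots if $\|P_As_i\|\ge t$ for some $A\subseteq W$ with $|A|\le k$.

**Lemma 3 (Few components are visible).** *If $0<t\le1$ and $\delta\le t^2/6$, at most $2|W|/t^2$ components are $t$-visible from $W$.*

*Proof.* Suppose there are $f>|W|$ of them. Apply (R2) with their coordinate vectors as the rows of $Z$ and with the pool $W$. This gives $\sqrt{f(1-t^2)}\ge\sqrt{f-|W|}-\delta\sqrt f$. Hence $f-|W|\le f(1-t^2+3\delta)$. ∎

**Lemma 4 (Spans and pinning).** *Let all the index sets below have size at most $k$.*

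*(i) Suppose that a subspace $V$ has $\dim V\le|T|$ and $\sum_{i\in T}\operatorname{dist}(s_i,V)^2\le t^2<1/4$. Then every unit vector of $V$ is within $2t$ of $V_T$.*

*(ii) Suppose $T_0\cap\dots\cap T_r=\{i\}$, and let $u$ be a unit vector within $t$ of every $V_{T_l}$. Then $u$ is within $8\sqrt k\,t$ of $s_i$ or $-s_i$.*

*Proof.* (i) By (R1) and Cauchy–Schwarz, every unit vector of $V_T$ is within $\sqrt2\,t<1$ of $V$. So $V_T$ projects injectively into $V$, and the dimensions are equal. For equal dimensions, the largest principal angle is symmetric in the two subspaces.

(ii) Choose $v^{(l)}$ supported on $T_l$ with $\|u-v^{(l)}S\|\le t$. By (R1), $\|v^{(0)}-v^{(l)}\|\le3t$. Each $j\ne i$ is missing from some $T_l$, so $|v^{(0)}_j|\le3t$. Thus $u$ is within $5\sqrt k\,t$ of the line through $s_i$. Its distance to $\{\pm s_i\}$ is at most $\sqrt2$ times as large. ∎

### Layer II: one selection per component, and the optimal value

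From here on, $O(\cdot)$ hides a factor $(k/\gamma)^{C'}$, where $C'$ depends only on $\alpha$. By (A2) and the ordering of the frequencies,

$$\text{any $\zeta n$ components have total frequency }O(\zeta^{1-\alpha}+\zeta)\,np. \tag{4}$$

Define the *gain* of a solution as $\mathcal G=\mathbb E\|x\|^2-\mathcal L_\lambda$, and put $v=m_2-\lambda\ge\gamma$. By (R1), the truncation has gain $v\Lambda+O(\delta)np$. For both (a) and (b) it suffices to study a solution with $\mathcal L_\lambda\le\mathcal L^{\rm tr}+\tau np$. Such a solution has

$$\mathcal G\ge v\Lambda-O(\tau)np\ge0. \tag{5}$$

*Step 1 (noise and total usage).* Let $Y=\max_{|A|\le k}\|P_A\varepsilon\|$. A $\frac12$-net in each span gives $\Pr(Y>t)\le(10n)^ke^{-t^2/8\sigma^2}$. By (A4), $\mathbb E(Y^2-\delta^2)_+\le\delta^2p$. Hence
$$\mathbb E\|P_A\varepsilon\|^2\le\delta^2(\mathbb E|A|+p).$$

The gain on one sample is at most
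$$\|P_Ax\|^2-\lambda|A|\le2\|P_Ax_J\|^2+2\|P_A\varepsilon\|^2-\lambda|A|.$$
By Lemma 3 and (4), the probability that $J$ contains a component that is $\sqrt\lambda/(2k)$-visible from the whole pool is $O(np)$. On all other samples, $2\|P_Ax_J\|^2\le\lambda|A|/2$. So $\mathcal G\le O(np)-(\lambda/4)\mathbb E|A|$. With (5), this gives

$$\mathbb E|A|=O(np),\qquad\mathbb E\|P_A\varepsilon\|^2=O(\delta^2)np. \tag{6}$$

*Step 2 (the components that are reconstructed).* Let $y=bU$. Put $\bar y=y/\|y\|$ if $\|y\|\ge\tau$, and $\bar y=0$ otherwise. In both cases,
$$2\langle y,x\rangle-\|y\|^2\le\langle\bar y,x\rangle^2+2\tau\|P_Ax\|.$$
Let $T_0=\{i\in J:|\langle\bar y,s_i\rangle|\ge\tau\}$. Then $|\langle\bar y,x-x_{T_0}\rangle|\le k\tau+\|P_A\varepsilon\|$. Samples with $A=\emptyset$ contribute nothing to the gain. So (6) and Cauchy–Schwarz give

$$\mathcal G\le\mathbb E\|P_Ax_{T_0}\|^2-\lambda\mathbb E|A|+O(\tau)np. \tag{7}$$

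*Step 3 (links).* Set
$$\xi=\tau^{2+1/(1-\alpha)},\qquad h=p/\xi,\qquad\beta=\xi^{k+1}/k.$$
Call a component *heavy* if $p_i>h$, and a slot heavy if $\Pr(a\in A)>h$. Call all others *light*. Heavy components lie in $[n]$, so (4) and (6) show that there are $O(\xi n)$ heavy components and $O(\xi n)$ heavy slots.

*Link* a light slot $a$ to a light component $i$ if $\Pr(a\in A,\,i\in J)\ge\beta p$. These probabilities sum over $i$ to at most $kh$, so a slot has at most $k/(\xi\beta)$ links. Call a sample *bad* if one of the following occurs.

- **(B1)** $J$ contains a heavy component.
- **(B2)** Two components of $J$ are linked to the same slot.
- **(B3)** Some light $i\in T_0$ has no linked slot in $A$.

By (4), event (B1) has probability $O(\tau)np$. By (A3), event (B2) has probability at most $n\,(k/(\xi\beta))^2\,\theta h\le\tau np$.

*Step 4 (reconstruction without a link is rare).* Let $F_i$ be the event that $i$ causes (B3). Every member of $T_0$ is $\tau$-visible from the pool, so at most $2n/\tau^2$ of these events are nonempty. Those with $\Pr(F_i)<\xi p$ have total probability $O(\tau)np$.

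Call $i$ *diffuse* if $\Pr(F_i)\ge\xi p$. Every light slot $a$ satisfies $\Pr(F_i,\,a\in A)<\beta p$. Indeed, this probability is zero if $a$ is linked to $i$, and otherwise the definition of a link applies. So any collection of fewer than $\xi/\beta$ light slots is avoided by $A$ on a part of $F_i$ with positive probability. We can therefore choose greedily $\lceil\xi/(k\beta)\rceil\ge\xi^{-k}$ values of $A$ on $F_i$ whose light parts are pairwise disjoint. Each of them has $\|P_As_i\|\ge\tau$.

Let $W$ contain every heavy slot, and each light slot independently with probability $\xi$. With probability at least $1-1/e$, it contains one of the chosen sets, and then $i$ is $\tau$-visible from $W$. Since $\mathbb E|W|=O(\xi n)$, Lemma 3 shows that there are $O(\xi n/\tau^2)$ diffuse components. By (4), their total frequency is $O(\tau)np$.

Thus $\Pr(\text{bad})=O(\tau)np$. Put $T=\emptyset$ on bad samples and $T=T_0$ otherwise. Each member of $T$ has a linked slot in $A$, and different members have different ones. Hence

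$$|T|\le|A|\quad\text{on every sample}, \tag{8}$$

and (7) still holds with $T$ in place of $T_0$.

*Step 5 (the value).* Let $w_i=\mathbb E[z_i^2;\,i\in T]$, and let $I$ index the $n$ largest $w_i$. Put $\mathcal E=\mathbb E\|x_T-P_Ax_T\|^2$. Apply Lemma 2 to $z_T$, with the code that represents $P_Ax_T$. Here $\Omega=O(np/\xi)$, so

$$\mathcal E\ge\sum_{i\notin I}w_i-\tau np. \tag{9}$$

By (R1), $\mathbb E\|P_Ax_T\|^2\le\sum_iw_i-\mathcal E+O(\delta)np$. Since $z_i^2-\lambda\ge\gamma$ for $i\in J$,
$$\sum_{i\in I}w_i-\lambda\mathbb E|T\cap I|\le v\sum_{i\in I}p_i-\gamma\,\mathbb E|(J\cap I)\setminus T|.$$
Substituting both into (7) yields

$$
\begin{aligned}
v\Lambda-\mathcal G+O(\tau)np\ \ge\ &v\Big(\Lambda-\sum_{i\in I}p_i\Big)+\gamma\,\mathbb E|(J\cap I)\setminus T|+\lambda\,\mathbb E|T\setminus I|\\
&+\lambda\,\mathbb E\big(|A|-|T|\big)+\Big(\mathcal E-\sum_{i\notin I}w_i+\tau np\Big).
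\end{aligned}
$$

All five terms on the right are nonnegative, the last two by (8) and (9). This proves part (a). By (5), each term is $O(\tau)np$. Since $\sum_{i\notin I}w_i\le\mathbb E|T\setminus I|$, we obtain

$$\Big(\Lambda-\sum_{i\in I}p_i\Big)+\mathbb E|T\triangle(J\cap I)|+\mathbb E\big(|A|-|T|\big)+\mathcal E=O(\tau)np. \tag{10}$$

### Layer III: from near-equality to slots

*Step 6 (the retained components).* Because $|I|=n$,
$$\Lambda-\sum_{i\in I}p_i=\sum_{i\in[n]\setminus I}(p_i-p)+\sum_{i\in I\setminus[n]}(p-p_i),$$
and all summands are nonnegative. By (10), $I$ misses only $O(\sqrt\tau)n$ components with $p_i\ge(1+\sqrt\tau)p$. Let $I_0$ consist of those $i\in I$ with $p_i\ge(1-\sqrt\tau)p$ and $\Pr(i\in T)\ge p/2$. Again by (10), $|I_0|\ge n-O(\sqrt\tau)n$. All members of $I_0$ are light.

*Step 7 (deleting slots erases components).* Let $D$ be any set of light slots. Say that $D$ *erases* $i\in I_0$ if
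$$\Pr(A\cap D=\emptyset\mid i\in T)\le\sqrt\tau.$$
Apply Lemma 2 to $z_T\mathbf 1[A\cap D=\emptyset]$ and the pool without $D$. This vector is reconstructed with error at most $\mathcal E$. So, outside some set of $n-|D|$ components, its coordinates have total second moment $O(\tau)np$. A member of $I_0$ that is not erased has second moment at least $\gamma\sqrt\tau\,p/2$. Consequently

$$D\text{ erases at least }|D|-O(\sqrt\tau)n\text{ components.} \tag{11}$$

*Step 8 (dominant slots).* Put $\rho=\tau^{1/8}$. Fix $i\in I_0$ and let $f_a=\Pr(a\in A\mid i\in T)$, so that $\sum_af_a\le k$. Call a light slot *dominant* for $i$ if $f_a\ge1-\rho$. Let $\nu_i$ be the number of dominant slots.

Form $D$ by taking each light slot independently with probability $\rho^2$. If $D$ erases $i$, then $X=\sum_{a\in D}f_a\ge1-\rho/2$. If, in addition, $D$ contains no dominant slot, then
$$\sum_{a\ne a'\in D}f_af_{a'}\ge X(X-1+\rho)\ge\rho/4.$$
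The left side has mean at most $\rho^4k^2$. Hence $i$ is erased with probability at most $\rho^2\nu_i+4k^2\rho^3$. Taking expectations in (11), and using $\sqrt\tau=\rho^4$, gives
$$\sum_{i\in I_0}\nu_i\ge n-O(\rho)n.$$

Next, let $\ell_i$ be the number of slots in $A$ linked to $i$. By the definition of $T$, we have $\ell_i\ge1$ for $i\in T$, and $|A|-|T|\ge\sum_{i\in T}(\ell_i-1)$. A dominant slot is linked to $i$, so
$$\mathbb E[\ell_i-1\mid i\in T]\ge\big((1-\rho)\nu_i-1\big)_+\ge(\nu_i-1)_+/2.$$
By (10), $\sum_{i\in I_0}(\nu_i-1)_+=O(\tau)n$. Therefore the set $I_1=\{i\in I_0:\nu_i\ge1\}$ has size at least $n-O(\rho)n$. Choose a dominant slot $a(i)$ for each $i\in I_1$.

*Step 9 (the selection follows the support).* Call a sample *regular* if $T=J\cap I_1$ and $A=\{a(i):i\in T\}$. Different members of $T$ have different linked slots. So an irregular sample falls into one of four cases:

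- $T\ne J\cap I$;
- $J$ meets $I\setminus I_1$;
- $|A|\ne|T|$;
- $a(i)\notin A$ for some $i\in T\cap I_1$.

By (10), (4) and dominance, $\Pr(\text{irregular})=O(\omega)np$, where $\omega=\rho^{1-\alpha}$.

*Step 10 (profiles).* Let $\hat V_J=\operatorname{span}(u_{a(i)}:i\in J\cap I_1)$. This space depends on the support alone. By Step 9 and (10),
$$\mathbb E\operatorname{dist}(x_{J\cap I_1},\hat V_J)^2=O(\omega)np.$$
Given $J$, the concentrations are independent with variance at least $\gamma$. So the conditional mean of this squared distance is at least $\gamma\,e(J)$, where
$$e(J)=\sum_{i\in J\cap I_1}\operatorname{dist}(s_i,\hat V_J)^2.$$
Call $J$ *aligned* if $e(J)\le\sqrt\omega$. Let $I_2$ be the set of $i\in I_1$ with $\Pr(J\text{ aligned}\mid i\in J)\ge1/2$. By Markov's inequality, $|I_1\setminus I_2|=O(\sqrt\omega)n$.

Fix $i\in I_2$ and an aligned support $J_0\ni i$. By (A3), the conditional probability, given $i\in J$, that $J$ contains another member of $J_0\cap I_1$ is at most $2k\theta/\xi<1/2$. So there is an aligned $J_1$ with $J_0\cap J_1\cap I_1=\{i\}$. The slot $u_{a(i)}$ lies in both $\hat V_{J_0}$ and $\hat V_{J_1}$. By the two parts of Lemma 4, it is within $O(\omega^{1/4})$ of $\pm s_i$. Since $\|s_i\pm s_j\|\ge1$ for $i\ne j$, the map $i\mapsto a(i)$ is injective on $I_2$.

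*Step 11 (selections).* On a regular sample with $T\subseteq I_2$, the events $\{a(i)\in A\}$ and $\{i\in J\}$ agree for every $i\in I_2$. By Step 9 and (4), the other samples have probability $O(\omega^{(1-\alpha)/2})np$. Each of them causes at most $2k$ disagreements. So all but $O(\omega^{(1-\alpha)/2}/\eta)\,n$ members of $I_2$ have disagreement probability at most $\eta p_i$.

Every error above is a positive power of $\tau$, with exponent depending only on $\alpha$. Taking $C$ large proves part (b).

*Step 12 (bounded codes).* The only exponential dependence on $k$ came from the choice of $\beta$. Suppose $\|b\|_1\le R$. If $i\in T_0$, then $|\langle y,s_i\rangle|\ge\tau^2$. So a single slot $a\in A$ has $|\langle u_a,s_i\rangle|\ge t$, where $t=\tau^2/R$.

Take $\xi=t^2\tau^{1/(1-\alpha)}$ and $\beta=\xi^2/k$. For a diffuse $i$, Step 4 now gives at least $1/\xi$ sets with disjoint light parts, each containing such a slot. The random set $W$ contains one of these slots with probability at least $1-1/e$. Lemma 3 at level $t$ bounds the number of diffuse components by $O(\tau^{1/(1-\alpha)})n$, as before. The other steps are unchanged, and they need only $\delta,\theta\le(\tau/R)^C$. This proves part (c). ∎

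## Appendix D. Formal Statement and Proof of Theorem 3

Part (a) is an application of Theorem 2. Parts (b) and (c) compare the value of one more slot with the cost of losing one. They use only (R1).

**Notation.** Consider the power-law process with fixed $k\ge2$, $\alpha\ge0$, $c_{\min}\in(0,1)$ and $\lambda\in(0,c_{\min}^2)$. Codes are nonnegative. The constants $c$ and $C$ may depend on these parameters. A minimizer need not exist. We therefore call a solution *optimal* if it uses a best code on every sample and its loss is within $N^{-4}$ of the infimum. For $\alpha>1$, put

$$y_n=\begin{cases}n/\log^{k-1}n,&\alpha<\alpha_k,\\ n/\log^kn,&\alpha=\alpha_k,\\ n^{\alpha_k/\alpha},&\alpha>\alpha_k.\end{cases}$$

**Theorem 3, restated.** *Let $n\to\infty$ with $N>n$. Assume the rank condition of order $2k$ with $\delta\to0$. Fix $\eta\in(0,\eta_0]$. For large $n$, every optimal solution satisfies the following.*

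*(a) If $\alpha<1$, then $n-o(n)$ slots $\eta$-recover distinct components. If also $\alpha>0$, all but $o(n)$ of these components lie in $[n]$.*

*(b) Let $\alpha=1$ and $N\le n^{C_0}$, and let the constants also depend on $C_0$. At most $(1-c)n$ components are $\eta$-recovered. For each $\zeta>0$ there is an exceptional set of widths with $\sum1/n\le\zeta\log N$. Outside it, the first $c_\zeta\eta^2n$ components are $\eta$-matched and at least $c_\zeta n$ slots are merged.*

*(c) If $\alpha>1$, the first $c\eta^{2/\alpha}y_n$ components are $\eta$-matched. No component beyond the first $Cy_n$ has a dedicated slot. At least $cn$ slots are merged.*

*Proof.* Write $q_J$ for the probability of the support $J$. The definition of the process gives, for $1\le|J|\le k$ and $i\ne j$,
$$\pi_i\le p_i\le k\pi_i,\qquad\Pr(i,j\in J)\le k^2\pi_i\pi_j,\qquad q_J\asymp\prod_{i\in J}\pi_i.$$

*Step 1 (part (a)).* For $\alpha<1$ we have $\pi_1\to0$. So (A1)–(A4) eventually hold for every fixed accuracy, and $N^{-4}=o(np_n)$. Theorem 2 applies. Also $p_i=(1+o(1))\frac{k+1}2\pi_i$ uniformly in $i$. If $\alpha>0$, the condition $p_i\ge(1-o(1))p_n$ therefore forces $i\le n+o(n)$.

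*Step 2 (regret).* Let $r_U(x)$ be the best penalized cost of $x$ over the pool $U$, minus $\lambda$. Put $\bar x=x/\|x\|$ and $D_U(x)=\min_a\|\bar x-u_a\|\le2$. Then

$$cD_U(x)^2\le r_U(x)\le CD_U(x)^2. \tag{12}$$

For the upper bound, use the nearest slot. For the lower bound there are three cases. The empty code has regret $\|x\|^2-\lambda\ge c$. A code with one slot has regret at least $\|x\|^2D_U^2/4$. A code with more slots has regret at least $\lambda$.

*Step 3 (exchange).* Let $g=\sup_w\mathbb E(r_U-r_{\{w\}})_+$, the supremum over unit vectors $w$. Let $t_a$ be the increase in loss caused by removing slot $a$. Replacing $a$ by $w$ changes the loss by at most $t_a-\mathbb E(r_U-r_{\{w\}})_+$. The empty code always costs at most $2k$. Optimality therefore gives, for every $a$,

$$g\le t_a+N^{-4}\le2k\Pr(a\in A)+N^{-4}. \tag{13}$$

*Step 4 (what a new slot gains).* Suppose that $i$ is not $\eta$-matched. Take $w=s_i$ and apply (12) to the samples with $J=\{i\}$. This gives

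$$g\ge c\eta^2\pi_i. \tag{14}$$

Now let $|J|=r\ge2$. Let $m_J$ be the number of slots within $\eta_0$ of the direction of some sample with support $J$. By (R1), directions from different supports are at least $5\eta_0$ apart. So these groups of merged slots are disjoint.

Given $J$, the direction $\bar x$ has a bounded density on the unit sphere of $V_J$, which has dimension $r-1$. Put $\rho=c(m_J+1)^{-1/(r-1)}$ with $c$ small. Then $D_U\ge\rho$ with conditional probability at least $1/2$. Cover the sphere by $C(m_J+1)$ caps of radius $c'\rho$, with $c'$ small. One cap carries conditional probability at least $c/(m_J+1)$ of this event. By (12), its center lowers the regret there by at least $c\rho^2$. Hence
$$g\ge c\,q_J(m_J+1)^{-1/e_r},\qquad\text{where }e_r=\frac{r-1}{r+1}.$$
For $1\le r\le k$ define the nonincreasing function
$$\Psi_r(s)=\sum_{|J|=r,\ q_J\ge s}(q_J/s)^{e_r}.$$
Solve the previous bound for $m_J$. For a large constant $C_1$ and every $2\le r\le k$, this gives

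$$n\ge\#\{\text{merged slots}\}\ge\Psi_r(C_1g). \tag{15}$$

*Step 5 (some slot is cheap).* Let $V$ be any pool with at most $n/2$ slots. For each slot of $V$, mark a nearest slot of $U$. Every direction $\bar x$ is then within $2D_V+D_U$ of a marked slot. By (12), each unmarked slot $a$ satisfies
$$t_a\le C\,\mathbb E[D_U^2+D_V^2;\ a\in A].$$
Optimality and (12) give $\mathbb ED_U^2\le C(\mathbb ED_V^2+N^{-4})$. Average over the unmarked slots, and use $|A|\le k$ and (13):

$$g\le C\big(\mathbb ED_V^2/n+N^{-4}\big). \tag{16}$$

*Step 6 (counting supports).* Let $\alpha>1$, so that $q_J\asymp(\prod_{i\in J}i)^{-\alpha}$. For large $y$, the number of $r$-element sets of positive integers with product at most $y$ is of order $y\log^{r-1}y$. Sum over dyadic ranges of the product. For $s=y^{-\alpha}$ with $y$ large and $y=o(N)$, this gives

$$\Psi_k(s)\asymp\sum_{r\le k}\Psi_r(s)\asymp\psi(y),\qquad\sum_{q_J<s}q_J\le Cs\,\psi(y).$$

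Here $\psi(y)$ is $y\log^{k-1}y$, $y\log^ky$ or $y^{\alpha/\alpha_k}$, according as $\alpha$ is below, equal to or above $\alpha_k$. In each case $\psi(y_n)\asymp n$, and $\psi(Ly)\ge L\psi(y)$ for $L\ge1$.

*Step 7 (part (c)).* By Step 6, $\Psi_k((Cy_n)^{-\alpha})>n$ for large $C$. So (15) gives $g\ge cy_n^{-\alpha}$.

For the converse, put $s=(cy_n)^{-\alpha}$ with $c$ small, and build a pool $V$ from the supports with $q_J\ge s$. If $J=\{i\}$, include $s_i$. If $|J|=r\ge2$, include $m=\lceil(q_J/s)^{e_r}\rceil$ points that form a $Cm^{-1/(r-1)}$-net of the unit sphere of $V_J$. The pool has at most $2\sum_r\Psi_r(s)\le n/2$ slots, and
$$\mathbb ED_V^2\le Cs\sum_r\Psi_r(s)+4\sum_{q_J<s}q_J\le Csn.$$
Since $y_n^{-\alpha}\ge n^{-3}$, the term $N^{-4}$ is negligible. So (16) gives $g\asymp y_n^{-\alpha}$.

The first claim of (c) now follows from (14). A slot dedicated to $i$ has $\Pr(a\in A)\le2p_i$, so the second claim follows from (13). The third follows from (15) and Step 6.

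*Step 8 (part (b)).* Here $\pi_i\asymp1/(i\log N)$. Suppose that, for some constant $L$,

$$g\le L/(n\log N). \tag{17}$$

Then every pair with $ij\le cn/(L\log N)$ has $q_{\{i,j\}}\ge C_1g$. Since $\log N\le C_0\log n$, there are at least $c_Ln$ such pairs. By (15), at least $c_Ln$ slots are merged. By (14), the first $c\eta^2n/L$ components are matched.

If more than $n/2$ components are recovered, one of index above $n/2$ has a dedicated slot. Then (13) gives (17). A merged slot matches no component, and any slot matches at most one. So at most $(1-c)n$ components are recovered.

Finally, let $\ell(n)$ be the infimum of the loss at width $n$. Adding a slot shows that $g\le\ell(n)-\ell(n+1)+N^{-4}$. The differences $\ell(n)-\ell(n+1)$ sum to at most $2k$. Hence the widths at which the difference exceeds $2k/(\zeta n\log N)$ satisfy $\sum1/n\le\zeta\log N$. At every other width, (17) holds with $L=3k/\zeta$ for large $n$. ∎

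## Appendix E. Formal Statement and Proof of Theorem 4

A weighted form of Lemma 2 shows that a near-optimal solution makes almost no error on samples composed of frequent components. The margin then converts small error into profiles.

**Notation.** Fix $k$, $\gamma\in(0,1)$ and $\rho,\zeta>0$. Fix a concentration law whose density is bounded below on $[c_{\min},1]$. Let $\lambda=0$, $\varepsilon=0$ and $p=p_n$. Put
$$\Gamma=1+\frac1{np}\sum_{i>n}p_i,\qquad\mathcal H=\{i:p_i\ge(1+\zeta)p\}.$$
Call $i\in\mathcal H$ *separated* if, for every $j\ne i$,
$$\Pr\big(|J|=k,\ J\subseteq\mathcal H,\ j\notin J\ \big|\ i\in J\big)\ge\rho.$$

**Theorem 4, restated.** *Let $n\to\infty$, and assume the rank condition of order $2k$ with $\delta\Gamma^3\to0$. Assume that, for each fixed $\xi\in(0,1)$,*
$$p_{\lceil\xi n\rceil}=O(p)\qquad\text{and}\qquad\max_{\xi n<i<j}\Pr(i,j\in J)=o(p/\Gamma^2).$$

*(a) The optimal error, with or without the margin constraint, is $m_2\sum_{i>n}p_i+o(np)$.*

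*(b) Suppose that a solution has margin $\gamma$ and error within $o(np)$ of the optimum. Then, for every fixed $\eta>0$, it $\eta$-matches all but $o(n)$ of the separated components.*

*(c) For the power-law process, such a solution $\eta$-matches all but $o(n)$ of the first $n$ components in each of the following cases:*

- *$\alpha>1$ and $\delta\to0$;*
- *$\alpha=1$, $N\le n^{C_0}$ and $\delta\log^3N\to0$;*
- *$0<\alpha<1$, $N=O(n)$ and $\delta\to0$.*

*Proof. Step 1 (a weighted rank bound).* By (R1), the truncation eventually has margin $\gamma$, and its error is $m_2\sum_{i>n}p_i+o(np)$.

Take any solution. Fix $\xi$ and let $H=\{i:i\le\xi n\}$. Give a sample the weight $\omega=(1+\zeta)^{-1/2}$ if $J\subseteq\mathcal H$, and $\omega=1$ otherwise. Append the profiles of $H$ to the pool. Apply Lemma 2 to the vector $\omega z_{[N]\setminus H}$ with the code $\omega\,(b,-z_H)$. The code is $2k$-sparse, and the residual is $\omega(x-bU)$.

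Each coordinate $i\notin H$ has second moment at least $m_2\min(p_i,p)$. We can take $h$ of order $p$. Then $\Omega=O(np\Gamma)$ and $\theta=o(\Gamma^{-2})$. The lemma gives
$$\mathbb E\,\omega^2\|x-bU\|^2\ge m_2\sum_{i>n}p_i-2\xi np-o(np).$$
Since $\xi$ is arbitrary and $\omega\le1$, this proves (a). For a solution as in (b), subtract this bound from the unweighted error. The result is

$$\mathbb E\big[\|x-bU\|^2;\ J\subseteq\mathcal H\big]\le\epsilon_n\,np\qquad\text{for some positive }\epsilon_n\to0. \tag{18}$$

*Step 2 (good supports).* Call a support $J\subseteq\mathcal H$ *good* if $|J|=k$ and $\mathbb E[\|x-bU\|^2\mid J]\le\sqrt{\epsilon_n}$. Suppose that $i$ is separated and that, for some $j\ne i$, no good support contains $i$ and omits $j$. Then the samples containing $i$ contribute at least $\rho p\sqrt{\epsilon_n}$ to (18). So there are at most $k\sqrt{\epsilon_n}\,n/\rho=o(n)$ such components. Discard them.

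*Step 3 (one learned span for each good support).* This step follows Peng et al. (2026). Let $J$ be good, and let $S_J$ hold its profiles. For $c\in[c_{\min},1]^k$, let $b(c)$ be a best signed $k$-sparse code for $cS_J$. The residual norm is $2$-Lipschitz in $c$. Its mean square tends to zero under a density that is bounded below. So its maximum $e$ over the cube tends to zero, uniformly over good supports. The margin gives
$$\|b(c)-b(c')\|\le(2\|c-c'\|+2e)/\gamma.$$

We construct balls of radius $r_l$ inside the cube and sets $A_l$ of $l$ slots, such that $A_l\subseteq\operatorname{supp}b(c)$ throughout the $l$-th ball. Start with the inscribed ball and $A_0=\emptyset$.

Let $l<k$. Choose a unit vector $v$ such that $vS_J$ is orthogonal to the slots of $A_l$. Move from the center of the ball by $\pm r_lv/2$. At one of these two points $c$, the vector $cS_J$ is at distance at least $r_l/4$ from the span of $A_l$. So $b(c)$ has a coordinate outside $A_l$ of magnitude at least $r_l/(8k)$. Add this slot to $A_l$. For large $n$, the coordinate stays nonzero on the ball of radius $r_{l+1}=\gamma r_l/(64k)$ about $c$.

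On the last ball the support is a fixed set $A(J)$ of $k$ slots. Taking differences of two points in that ball shows that each $s_i$ with $i\in J$ is within $2e/r_k=o(1)$ of the span of $A(J)$. By Lemma 4(i), each slot of $A(J)$ is within $o(1)$ of $V_J$.

*Step 4 (pinning).* Let $i$ be a remaining separated component. Choose a good support $J_0\ni i$. For each other $j\in J_0$, choose a good support that contains $i$ and omits $j$. The chosen supports intersect in $\{i\}$.

For each chosen $J$, Step 3 gives a vector $b^J$ supported on $A(J)$ with $\|s_i-b^JU\|=o(1)$. By the margin, these vectors differ from one another by $o(1)$. The largest coordinate $a$ of $b^{J_0}$ has magnitude at least $1/(2k)$. So $a$ belongs to every chosen $A(J)$, and $u_a$ is within $o(1)$ of every chosen $V_J$. Lemma 4(ii) proves (b).

*Step 5 (power laws).* In the three cases of (c), $\Gamma$ is $O(1)$, $O(\log N)$ and $O(1)$ respectively. Pairs beyond rank $\xi n$ have frequency $O(p/n)$. So the hypotheses hold. The set $\mathcal H$ consists of the first $(1+o(1))(1+\zeta)^{-1/\alpha}n$ components. Its $\pi$-mass stays bounded below after any $k+1$ indices are removed. Hence every member of $\mathcal H$ is separated, for some fixed $\rho>0$. Since $\zeta$ is arbitrary, (c) follows from (b). ∎
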